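\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cx}{\preceq_{\mathrm{cx}}}
\DeclareMathOperator{\vecc}{vec}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{\bf Minimax Covariance Estimation for Matrix-valued Data\\ with Many Separable Bandable Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the covariance of a $p\times q$ Gaussian data matrix is a Kronecker product of two bandable factors, rows and columns act as replicates, and estimation improves with the matrix size. We determine how much of this gain survives when the covariance is a weighted average of $r$ such products. For Gaussian data and well-conditioned factors with polynomially decaying entries, we find the minimax rate under squared Frobenius loss, up to constants, for every sample size $n\ge2$ and all $p,q,r$, including unbounded $r$. For square matrices with a common decay exponent $\alpha$ and $p\ge n^{1/(2\alpha+1)}$, the $r$ components inflate the risk by a factor of order $\{\min(r,p,\sqrt{np})\}^{\alpha/(\alpha+1)}$. For a range of tall matrices and unbounded $r$, a new exponent appears once the row decay exponent exceeds the column one by $1/2$, with a logarithmic factor at the boundary. A blockwise singular value thresholding estimator attains the rate without knowing $r$ or the exponents. Estimators linear in the sample covariance, and double banding followed by a low-rank approximation with fixed tuning, can both be polynomially worse. If instead each subject is centered matrix normal with its own factors and $pq\ge n$, the same covariances can be estimated at the one-component rate plus $1/n$.
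\end{abstract}

\section{Introduction}

Gridded climate records, images and multichannel time series yield one matrix $X\in\mathbb R^{p\times q}$ per observation. The covariance $\Sigma^*$ of $\vecc(X)$ has order $p^2q^2$ parameters, so it must be given some structure if it is to be estimated from a moderate number $n$ of observations.

Two structures are in common use. Bandability says that covariances decay with distance \citep{BL,CZZ}. Separability says that $\Sigma^*=\Sigma_2\otimes\Sigma_1$, with a row factor $\Sigma_1$ and a column factor $\Sigma_2$. \citet{ZSK} combined them. Their estimator bands the sample covariance in both directions and then takes the nearest Kronecker product. For factors with decay exponents $\alpha_1,\alpha_2$ and the loss $\|\hat\Sigma-\Sigma^*\|_\F^2/(pq)$, they proved the minimax lower bound
\begin{equation}\label{eq:zsk}
\min\Big\{\frac p{nq},\,(nq)^{-\frac{2\alpha_1+1}{2\alpha_1+2}}\Big\}
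+\min\Big\{\frac q{np},\,(np)^{-\frac{2\alpha_2+1}{2\alpha_2+2}}\Big\}
\end{equation}
and gave matching upper bounds for moderate $p,q$. In \eqref{eq:zsk} the row factor has effective sample size $nq$.

A field is often the sum of several independent sources, each with its own row and column dependence. Its covariance is then a sum of Kronecker products with positive definite factors \citep[see][]{SH}, and no single product approximates it well. Such sums were studied without bandability by \citet{TH}, \citet{MSP} and \citet{PR}. The Frobenius risk bounds of the first and last of these papers are linear in the number $r$ of terms. In the other direction, \citet{SCQ} dropped the product structure and found minimax rates for multi-bandable classes, attained by weighting the entries of the sample covariance. To our knowledge, the minimax rate for sums of bandable products has not been determined.

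In this paper we determine it for all $n,p,q,r$, and so measure how far the gain in \eqref{eq:zsk} extends beyond exact separability. Take Gaussian data with $p=q\ge n^{1/(2\alpha+1)}$ and $\alpha_1=\alpha_2=\alpha$. Counting parameters suggests replacing $np$ by $np/r$ in \eqref{eq:zsk}. The true rate is smaller:
\begin{equation}\label{eq:square}
\big(r\wedge p\wedge\sqrt{np}\big)^{\frac{\alpha}{\alpha+1}}\,(np)^{-\frac{2\alpha+1}{2\alpha+2}}.
\end{equation}
Thus no estimator keeps the rate \eqref{eq:zsk} as $r$ and $p$ grow. Part of the gain nevertheless survives when $r$ is unrestricted and no rank constraint remains. For $p\le n$ the rate is then $n^{-1}(n/p)^{1/(2\alpha+2)}$, which still decreases in $p$.

The lower bound uses Assouad's method, as in \citet{CZZ} and \citet{ZSK}. The new element is a family of components indexed by Haar functions, which lets many bandwidths be least favorable at once. For the upper bound we combine singular value thresholding of the rearranged sample covariance \citep{TH} with dyadic blocks, a device used for bandable matrices by \citet{CY}. We control the noise in each block by a moment comparison that loses no logarithm and places no restriction on $p,q$. It is modeled on the Wick formula arguments of \citet{HT} and \citet{Pis} for tensor products of Gaussian matrices.

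Section 2 describes the model and the estimator. Section 3 gives the minimax rate and lower bounds for two simpler families of estimators. Section 4 treats subject-specific factors, and Section 5 concludes. All proofs are in the Supplement.

\medskip\noindent{\bf Notation}: We write $\|\cdot\|_2$, $\|\cdot\|_\F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\varsigma_j(\cdot)$ for the $j$th largest singular value. Let $[d]=\{1,\dots,d\}$, $a\wedge b=\min(a,b)$ and $a\vee b=\max(a,b)$. The operator $B_k$ sets to zero the entries $(l,m)$ with $|l-m|>k$. The relations $\precsim,\succsim,\asymp$ hide constants that depend only on the parameters $\alpha_1,\alpha_2,\varepsilon_0,C_1,\kappa,\lambda$ introduced below. Throughout, $n\ge2$.

\section{Methodology}

\subsection{Averages of Separable Bandable Covariances}

Let $X_1,\dots,X_n$ be i.i.d.\ copies of $X$. Fix $C_1,\alpha_1,\alpha_2>0$ and $\varepsilon_0\in(0,1)$. The factors belong to the class for which \eqref{eq:zsk} was proved,
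\[
\cM(\varepsilon_0,\alpha)=\big\{\Sigma:\ |\sigma_{lm}|\le C_1|l-m|^{-\alpha-1}\text{ for }l\ne m,\quad \varepsilon_0I\preceq\Sigma\preceq\varepsilon_0^{-1}I\big\}.
\]
Our parameter space is
\[
\cC_r=\Big\{\sum_{j=1}^r\pi_j\,\Sigma_{2j}\otimes\Sigma_{1j}:\ \pi_j\ge0,\ \sum_j\pi_j=1,\ \Sigma_{aj}\in\cM(\varepsilon_0,\alpha_a)\Big\},
\]
where $\Sigma_{1j}$ is $p\times p$ and $\Sigma_{2j}$ is $q\times q$. The class $\cC_1$ is that of \citet{ZSK}, and $\cC_\infty=\bigcup_r\cC_r$ is its convex hull. Requiring $\sum_j\pi_j=1$ only fixes the unit of measurement, since for any nonnegative weights the eigenvalues of the sum are of order $\sum_j\pi_j$.

\subsection{Blockwise Singular Value Thresholding}

Let $S$ be the unbiased sample covariance of the $\vecc(X_i)$. Index the coordinates of $\vecc(X)$ by cells $(l_1,l_2)\in[p]\times[q]$. The rearrangement $\xi$ of \citet{VP} moves the entry in position $\{(l_1,l_2),(m_1,m_2)\}$ to row $(l_1,m_1)$ and column $(l_2,m_2)$ of a $p^2\times q^2$ matrix. It preserves the Frobenius norm, and $\xi(B\otimes A)=\vecc(A)\vecc(B)^\T$.

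The \emph{lag} of a pair $(l,m)\in[d]^2$ is $|l-m|$. Its \emph{scale} is the element $K$ of $\cD_d=\{1,2,4,\dots\}\cap[d]$ with $K\le|l-m|+1<2K$. Partition the entries of $\xi(S)$ into the following blocks, ignoring empty ones.
\begin{itemize}
\item For $K\in\cD_p$, a \emph{tall} block consists of the rows of scale $K$ and the columns of all scales $K'$ with $qK'\le pK$. Its size parameter is $m_b=pK$.
\item For $K'\in\cD_q$, a \emph{wide} block consists of the columns of scale $K'$ and the rows of all scales $K$ with $pK<qK'$. Its size parameter is $m_b=qK'$.
\end{itemize}
Let $\mathcal S_\tau$ replace each singular value $\varsigma$ of a matrix by $(\varsigma-\tau)_+$. Apply $\mathcal S_{\tau_b}$ to block $b$ with
\[
\tau_b=\lambda\sqrt{m_b/n},
\]
reassemble the blocks, and apply $\xi^{-1}$. Call the result $\hat\Sigma_\lambda$. It requires $O\{\log(2pq)\}$ singular value decompositions and involves no bandwidth or rank. Projecting it onto the positive semidefinite cone does not increase its loss.

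\section{Theoretical Results}

\subsection{Notation}

Write $R(\hat\Sigma)=\E\|\hat\Sigma-\Sigma^*\|_\F^2/(pq)$. For the upper bounds we assume
\[
\vecc(X)=\mu+\Gamma z,\qquad\|\Gamma\|_2\le\kappa,
\]
where $\mu$ is unknown and $z$ is a vector of any finite length whose coordinates are independent, with mean zero, variance one and $\E\exp(z_j^2/\kappa^2)\le2$. We fix $\kappa\ge2/\varepsilon_0$ and distinguish two cases.

\medskip\noindent{\bf Scenario (a):} $\Gamma$ is deterministic. This includes every Gaussian law with covariance in $\cC_\infty$.

\noindent{\bf Scenario (b):} $\Gamma$ may be random, independent of $z$. This also includes bounded scale mixtures and heterogeneous populations.

\medskip
For $K\in\cD_p$ and real $s>0$, put
\[
u_K(s)=\frac{sK}{nq},\qquad v_K(s)=\frac{K^{-2\alpha_1-1}}{s}\Big(1\vee\frac sq\Big)^{-2\alpha_2-1},
\]
and define
\[
\psi_r(K)=\max_{1\le s\le r\wedge q^2}\{u_K(s)\wedge v_K(s)\},\qquad
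\Psi_r^{\rm row}=\sum_{K\in\cD_p}\psi_r(K).
\]
Define $\Psi_r^{\rm col}$ by exchanging $(p,\alpha_1)$ and $(q,\alpha_2)$, and let $\Psi_r=\Psi_r^{\rm row}+\Psi_r^{\rm col}$.

Here $u_K(s)$ is the cost of estimating $s$ row factors at scale $K$, and $v_K(s)$ is the largest energy that $s$ orthogonal components of equal size can carry there. The factor $1/s$ arises because the components share a unit total weight. The last factor arises because more than $q$ orthogonal column patterns do not fit on the diagonal and must use lags of order $s/q$.

\subsection{Main Results}

\subsubsection{Convergence Rate of the Proposed Estimator}

\begin{theorem}\label{T:up}
There is $\lambda_0$, depending only on $\kappa$, such that for fixed $\lambda\ge\lambda_0$, all $n\ge2$, $p,q\ge1$, $r\in\mathbb N\cup\{\infty\}$ and $\Sigma^*\in\cC_r$,
\[
R(\hat\Sigma_\lambda)\precsim
\begin{cases}\Psi_r&\text{under Scenario (a)},\\ \Psi_r+1/n&\text{under Scenario (b)}.\end{cases}
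\]
\end{theorem}

\subsubsection{Minimax Lower Bound}

\begin{theorem}\label{T:low}
For all $n\ge2$, $p,q\ge1$ and $r\in\mathbb N\cup\{\infty\}$, with $\vecc(X)\sim N(0,\Sigma^*)$,
\[
\inf_{\hat\Sigma}\sup_{\Sigma^*\in\cC_r}R(\hat\Sigma)\succsim\Psi_r .
\]
If the supremum is over all laws in Scenario (b) with covariance in $\cC_r$, the lower bound is $\Psi_r+1/n$.
\end{theorem}

Hence $\hat\Sigma_\lambda$ is rate-optimal in both scenarios, simultaneously for all $r,\alpha_1,\alpha_2$. The Gaussian lower bound also applies to the sub-Gaussian and fourth-moment settings of \citet{ZSK}. The next result evaluates the rate.

\begin{proposition}\label{P:rate}
\begin{enumerate}
\item[(1)] If $r\le q$, then
\[
\Psi_r^{\rm row}\asymp\min\Big\{\frac{rp}{nq},\ r^{\frac{\alpha_1}{\alpha_1+1}}(nq)^{-\frac{2\alpha_1+1}{2\alpha_1+2}},\ \frac1{\sqrt{nq}}\Big\},
\]
and symmetrically for $\Psi_r^{\rm col}$. In particular, $\Psi_1$ is of order \eqref{eq:zsk}.
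\item[(2)] If $\alpha_1=\alpha_2=\alpha$ and $p=q\ge n^{1/(2\alpha+1)}$, then $\Psi_r$ is of order \eqref{eq:square} for every $r$.
\item[(3)] If $p\ge n\ge q\ge n^{1/(2\alpha_2+4)}$, then
\[
\Psi_\infty\asymp\frac1n\times
\begin{cases}
(n/q)^{1/(2\alpha_1+2)},&\alpha_1<\alpha_2+1/2,\\
(n/q)^{1/(2\alpha_1+2)}\log(en/q),&\alpha_1=\alpha_2+1/2,\\
(n/q)^{1/(2\alpha_2+3)},&\alpha_1>\alpha_2+1/2.
\end{cases}
\]
\end{enumerate}
\end{proposition}

Part (3) has no counterpart in \eqref{eq:zsk}. Beyond the boundary, faster decay of the row factors no longer helps. The hardest perturbations then lie near the diagonal of the row factors and far from the diagonal of the column factors.

\subsection{Additional Theoretical Results}

We now show that two simpler approaches miss the rate. The first consists of estimators $\mathcal L(S)+M$ with a deterministic linear map $\mathcal L$ and a deterministic matrix $M$. With fixed tuning, it includes double banding, double tapering and the localization estimators of \citet{SCQ}. The argument follows \citet{DLM}.

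\begin{theorem}\label{T:lin}
For Gaussian data and every $r\in\mathbb N\cup\{\infty\}$,
\[
\inf_{\mathcal L,M}\sup_{\Sigma^*\in\cC_r}R\{\mathcal L(S)+M\}\asymp
\Lambda:=\sum_{j=1}^p\sum_{k=1}^q\min\big\{n^{-1},\,j^{-2\alpha_1-2}k^{-2\alpha_2-2}\big\}.
\]
If $\alpha=\alpha_1\wedge\alpha_2$ and $p\wedge q\ge n^{1/(2\alpha+2)}$, then $\Lambda$ is of order $n^{-(2\alpha+1)/(2\alpha+2)}$, multiplied by $\log n$ when $\alpha_1=\alpha_2$.
\end{theorem}

The second approach is the direct extension of the estimator of \citet{ZSK}. Keep the entries of $\xi(S)$ with row lag at most $k_1$ and column lag at most $k_2$, take a best Frobenius approximation of rank at most $s$, and apply $\xi^{-1}$. Call the result $\tilde\Sigma(k_1,k_2,s)$. Their banded estimator is the case $s=1$, up to the normalization of $S$.

\begin{theorem}\label{T:rect}
For Gaussian data with $\alpha_1=\alpha_2=\alpha$, $p=q\ge n^{1/(2\alpha+1)}$ and $r\le p\wedge\sqrt n$, every deterministic choice of $(k_1,k_2,s)$ satisfies
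\[
\sup_{\Sigma^*\in\cC_r}R\{\tilde\Sigma(k_1,k_2,s)\}\succsim\Big(\frac r{np}\Big)^{\frac{2\alpha+1}{2\alpha+2}}\asymp r^{\frac1{2\alpha+2}}\,\Psi_r .
\]
\end{theorem}

For illustration, take the example $\alpha_1=\alpha_2=2$, $p=q\asymp n^{0.7}$ of \citet{ZSK}, with Gaussian data.
\begin{center}
\begin{tabular}{lll}
\hline
Components&Estimators&Minimax rate\\\hline
$r=1$&all&$n^{-17/12}$\\
$r\le p$&all&$r^{2/3}n^{-17/12}$\\
$r\ge p$, including $r=\infty$&all&$n^{-19/20}$\\
any $r$&linear in $S$&$n^{-5/6}\log n$\\\hline
\end{tabular}
\end{center}

\begin{remark}
In item (6) of their Section 3.3, \citet{ZSK} raise the possibility that the rearranged, doubly banded noise has mean squared spectral norm $O\{(pk_1+qk_2)/n\}$ for all $p,q$. Lemma \ref{L:noise} proves this under Scenario (a). Some condition beyond sub-Gaussianity is necessary. The $1/n$ term of Theorem \ref{T:low} comes from a sub-Gaussian scale mixture with covariance in $\cC_1$, whereas their stated sub-Gaussian upper bound is $o(1/n)$ when $p=q\asymp\sqrt n$ and $\alpha_1=\alpha_2>1/2$. The discrepancy traces to Corollary 2.8 of \citet{Zaj}. It would give $\|X\|_\F^2$ a standard deviation $O(\sqrt{pq})$, but for this mixture the standard deviation is of order $pq$.
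\end{remark}

\section{Subject-specific Factors}

The class $\cC_\infty$ also arises when each subject has a separable covariance of its own. Suppose
\begin{equation}\label{eq:subject}
X_i=\Sigma_{1i}^{1/2}G_i\Sigma_{2i}^{1/2},
\end{equation}
where the pairs $(\Sigma_{1i},\Sigma_{2i})$ are i.i.d.\ from an arbitrary law on $\cM(\varepsilon_0,\alpha_1)\times\cM(\varepsilon_0,\alpha_2)$, and the $G_i$ are standard Gaussian matrices, independent of each other and of the factors. The covariance $\Sigma^*=\E(\Sigma_{2i}\otimes\Sigma_{1i})$ ranges over all of $\cC_\infty$. We band the partial trace estimator \citep[see][]{LP} within each subject and then average:
\[
\check\Sigma=\frac1n\sum_{i=1}^n\frac{B_{k_2}(X_i^\T X_i/p)\otimes B_{k_1}(X_iX_i^\T/q)}{\{\|X_i\|_\F^2/(pq)\}\vee\varepsilon_0^2},
\]
with $k_1=\lceil(nq)^{1/(2\alpha_1+2)}\rceil\wedge p$ and $k_2=\lceil(np)^{1/(2\alpha_2+2)}\rceil\wedge q$.

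\begin{theorem}\label{T:subj}
If $pq\ge n$, the minimax risk in model \eqref{eq:subject} is of order $\Psi_1+1/n$, and $\check\Sigma$ attains it.
\end{theorem}

In the example above this rate is $n^{-1}$, compared with $n^{-19/20}$ for Gaussian data with the same covariances. Components that are added within each observation are therefore polynomially harder to handle than components that vary between observations.

\section{Discussion}

We have found the minimax Frobenius rate for every class between the separable bandable model and its convex hull. Several questions remain. The upper bound is proved under Scenarios (a) and (b), not for every sub-Gaussian law, and the threshold requires a bound on $\kappa$. We have treated entrywise decay and not the larger row-sum class of \citet{BL}. Theorem \ref{T:rect} does not cover data-driven tuning, and Theorem \ref{T:subj} assumes a known mean and $pq\ge n$.

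\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\begin{center}{\Large\bf Supplement}\end{center}

\section{Notation}

A \emph{position} is a pair $e=(l,m)$ with $l\le m$. Let $E_e$ be the symmetric matrix with ones at $(l,m)$ and $(m,l)$ and zeros elsewhere. For a factor with exponent $\alpha\in\{\alpha_1,\alpha_2\}$, put $w_e=c_0(1+m-l)^{-\alpha-1}$. Choose $0<c_0\le C_1$ so that $2c_0\sum_{j\ge1}j^{-\alpha-1}\le1-\varepsilon_0$ for both exponents. Gershgorin's theorem gives
\begin{equation}\label{eq:cube}
I+\sum_ea_eE_e\in\cM(\varepsilon_0,\alpha)\quad\text{whenever }|a_e|\le w_e\text{ for all }e.
\end{equation}
Every $d\times d$ matrix $A\in\cM(\varepsilon_0,\alpha)$ satisfies
\begin{equation}\label{eq:tail}
\sum_{|l-m|\ge h}A_{lm}^2\precsim d\,(1+h)^{-2\alpha-1},\qquad h=0,1,2,\dots.
\end{equation}

A set $\mathcal I\subset[d]^2$ has \emph{degree at most $D$} if each index occurs in at most $D$ of its pairs as first coordinate, and in at most $D$ as second coordinate. We write $U\cx V$ if $\E f(U)\le\E f(V)$ for every convex $f$. This order is preserved under sums of independent terms.

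\section{Proof of Proposition \ref{P:rate}}

Put $x=nK^{-2\alpha_1-2}/q$. The increasing function $u_K$ meets the decreasing function $v_K$ at $s^*=q\min\{x^{1/2},x^{1/(2\alpha_2+3)}\}$. Considering $s^*$ below, inside and above $[1,r\wedge q^2]$ gives $\psi_r(K)=\min\{v_K(1),u_K(r\wedge q^2),u_K(s^*)\}$. That is,
\begin{equation}\label{eq:four}
\psi_r(K)=\min\Big\{K^{-2\alpha_1-1},\ \frac{(r\wedge q^2)K}{nq},\ \frac{K^{-\alpha_1}}{\sqrt{nq}},\ \frac1n\Big(\frac nq\Big)^{\frac1{2\alpha_2+3}}K^{\frac{2\alpha_2+1-2\alpha_1}{2\alpha_2+3}}\Big\}.
\end{equation}
This holds for all real $r\ge1$. The last two terms both equal $K_0/n$ at $K_0=(n/q)^{1/(2\alpha_1+2)}$, where $x=1$.

(1) Let $r\le q$. The fourth term is at least the second if $x\ge1$, and at least the third if $x\le1$, so it can be dropped. Along $\cD_p$, what remains is the minimum of a geometrically increasing and a geometrically decreasing sequence. Hence
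\begin{equation}\label{eq:geo}
\Psi_r^{\rm row}\asymp\max_{K\in\cD_p}\psi_r(K)\qquad(r\le q).
\end{equation}
The second term is the minimum up to $K_*=(nq/r^2)^{1/(2\alpha_1+2)}$, where it meets the third. Evaluating at the point of $[1,p]$ nearest to $K_*$ gives the claim.

(2) For $r\le p\wedge\sqrt{np}$ we have $1\le K_*\le p$, and (1) gives \eqref{eq:square}. As $\Psi_r$ is nondecreasing in $r$, it remains to bound $\Psi_\infty$ from above. If $p\ge n$, the third term of \eqref{eq:four} sums to $O\{(np)^{-1/2}\}$. If $p\le n$, use the fourth term for $K\le K_0$ and the third for $K>K_0$. Both series are geometric, with sums $O(K_0/n)$. These are the values of \eqref{eq:square} at $r=\infty$.

(3) Here $1\le K_0\le p$. For $K\le K_0$ we have $1\le x\le n/q\le q^{2\alpha_2+3}$, so $q\le s^*\le q^2$ and $\psi_\infty(K)$ equals the fourth term. Summing it gives the three cases, according to the sign of its exponent in $K$. The scales $K>K_0$ contribute $O(K_0/n)$, and $\Psi_\infty^{\rm col}\precsim(np)^{-1/2}\le1/n$. \qed

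\section{Lemmas and their Proofs}

In the first two lemmas, $\mathcal I\subset[p]^2$ has degree at most $D_1\in[1,p]$ and $\mathcal J\subset[q]^2$ has degree at most $D_2\in[1,q]$. We put $d_1=\lceil\sqrt{pD_1}\rceil$ and $d_2=\lceil\sqrt{qD_2}\rceil$.

\begin{lemma}\label{L:wick}
Let $G_i,G_i'$, $i\in[N]$, be independent $p\times q$ standard Gaussian matrices. Let $Q$ be the $\mathcal I\times\mathcal J$ matrix with entries
\[
Q_{(l_1,m_1),(l_2,m_2)}=\sum_{i=1}^NG_i(l_1,l_2)\,G_i'(m_1,m_2).
\]
If $W$ is a $d_1\times d_2$ standard Gaussian matrix, then for every integer $t\ge1$,
\[
\E\tr(QQ^\T)^t\le N^t\big\{\E\tr(WW^\T)^t\big\}^2.
\]
\end{lemma}

\begin{proof}
Expand each trace as a sum over labelings of a cycle with $t$ row vertices and $t$ column vertices in alternation. Each of the $2t$ edges contributes one matrix entry. Given a perfect matching $\rho$ of the edges, identify the row endpoints of matched edges, and likewise their column endpoints. Let $a(\rho)$ and $b(\rho)$ be the resulting numbers of row and column classes. Wick's formula gives
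\[
\E\tr(WW^\T)^t=\sum_\rho d_1^{a(\rho)}d_2^{b(\rho)}.
\]

For $Q$, each row vertex has a label $(l_1,m_1)\in\mathcal I$, each column vertex a label $(l_2,m_2)\in\mathcal J$, and each edge a label $i\in[N]$. Apply Wick's formula separately to $G$ and $G'$. Then $\E\tr(QQ^\T)^t$ is the sum, over pairs of matchings $(\rho,\rho')$, of the number of labelings in which edges matched by $\rho$ agree in $(i,l_1,l_2)$ and edges matched by $\rho'$ agree in $(i,m_1,m_2)$.

Fix $(\rho,\rho')$. There are at most $N^t$ choices of edge labels. A row labeling assigns a value $l_1$ to each row class of $\rho$ and a value $m_1$ to each row class of $\rho'$. Form a bipartite graph on these $a(\rho)+a(\rho')$ classes by joining two classes when they share a row vertex. Values at adjacent classes must form a pair in $\mathcal I$. No class is isolated, so each connected component has $v\ge2$ vertices. Labeling the component along a spanning tree leaves at most
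\[
pD_1^{v-1}\le(pD_1)^{v/2}\le d_1^{\,v}
\]
choices, where the first inequality uses $D_1\le p$ and $v\ge2$. There are thus at most $d_1^{a(\rho)+a(\rho')}$ row labelings, and similarly at most $d_2^{b(\rho)+b(\rho')}$ column labelings. The sum over $(\rho,\rho')$ now factorizes.
\end{proof}

\begin{lemma}\label{L:noise}
Under Scenario (b) there is a decomposition $S-\Sigma^*=Z^{(1)}+Z^{(2)}$ with $\E\|Z^{(1)}\|_\F^2\precsim pq/n$, and $Z^{(1)}=0$ under Scenario (a), such that the following holds. For all $\mathcal I,\mathcal J$ as above, the submatrix $Z=\xi(Z^{(2)})_{\mathcal I,\mathcal J}$ satisfies
\[
\E\tr(ZZ^\T)^t\le(C_\kappa t^2/n)^t\qquad\text{for }t=d_1+d_2,
\]
where $C_\kappa$ depends only on $\kappa$. In particular, $\E\|Z\|_2^2\precsim(pD_1+qD_2)/n$.
\end{lemma}

\begin{proof}
In this proof $C$ depends only on $\kappa$.

\emph{Step 1: pairing.} Let $N=\lfloor n/2\rfloor$ and $y_i=\vecc(X_{2i}-X_{2i-1})/\sqrt2$. Then $y_i=\tilde\Gamma_i\tilde z_i$ satisfies the same scenario as $X$, with mean zero and covariance $\Sigma^*$. Write
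\[
\frac1N\sum_iy_iy_i^\T-\Sigma^*=\frac1N\sum_i(\tilde\Gamma_i\tilde\Gamma_i^\T-\Sigma^*)+\frac1N\sum_i\tilde\Gamma_i(\tilde z_i\tilde z_i^\T-I)\tilde\Gamma_i^\T.
\]
Averaging the left side over all orderings of the sample gives $S-\Sigma^*$. Let $Z^{(1)}$ and $Z^{(2)}$ be the averages of the two terms on the right. By Jensen's inequality it suffices to treat one ordering. The first term vanishes under (a), and its mean squared Frobenius norm is at most $\kappa^4pq/N$ under (b).

\emph{Step 2: decoupling.} We use the standard argument \citep[see][Section 6.1]{Ver} to show $zz^\T-I\cx Cgg'^\T$, where $g,g'$ are independent standard Gaussian vectors.

Suppose $U,V$ are symmetric scalar variables with $\Pr(|U|>x)\le M\Pr(|V|>x)$ for all $x\ge0$ and some $M\ge1$. If $\eta$ is an independent Bernoulli$(1/M)$ variable, then $|\eta U|$ is stochastically smaller than $|V|$, so $U/M\cx\eta U\cx V$. A centered variable is dominated by its difference with an independent copy. Since $\Pr(|g_jg_j'|>x)\ge\Pr(|g_j|>\sqrt x)^2$, comparing tails gives $z_j\cx Cg_j$ and $z_j^2-1\cx Cg_jg_j'$.

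By convexity we may treat the diagonal and off-diagonal parts of $zz^\T-I$ separately. The diagonal part is dominated by $C\operatorname{diag}(g_jg_j')$. This is the average of $C(Dg)(Dg')^\T$ over diagonal sign matrices $D$, and each of those has the law of $Cgg'^\T$. The off-diagonal part is the average of $4Pzz^\T(I-P)$ over all coordinate projections $P$. For fixed $P$ this matrix has the law of $4Pzz'^\T(I-P)$, with $z'$ an independent copy of $z$, and that is a conditional expectation of $4zz'^\T$. Replacing the coordinates of $z,z'$ one at a time by Gaussian ones proves the claim.

\emph{Step 3: conclusion.} Given $\tilde\Gamma_i$, adding an independent centered Gaussian vector to $\tilde\Gamma_ig$ produces the law $N(0,\kappa^2I_{pq})$, and likewise for $\tilde\Gamma_ig'$. Therefore
\[
Z^{(2)}\cx\frac CN\sum_{i=1}^N\vecc(G_i)\vecc(G_i')^\T.
\]
The map $Z\mapsto\tr(ZZ^\T)^t$ is convex, so Lemma \ref{L:wick} gives $\E\tr(ZZ^\T)^t\le(C/N)^t\{\E\tr(WW^\T)^t\}^2$. The bound $\Pr(\|W\|_2>\sqrt{d_1}+\sqrt{d_2}+x)\le e^{-x^2/2}$ gives $\E\tr(WW^\T)^t\le t\,\E\|W\|_2^{2t}\le(Ct)^t$ for $t=d_1+d_2$. The last assertion follows from Jensen's inequality.
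\end{proof}

\begin{lemma}\label{L:svt}
For matrices $\Theta,Z_1,Z_2$ of the same size and $\tau>0$,
\begin{multline*}
\|\mathcal S_\tau(\Theta+Z_1+Z_2)-\Theta\|_\F^2\\
\le3\min_A\big\{\|A-\Theta\|_\F^2+6\tau^2\rank(A)\big\}+3\|Z_1\|_\F^2+3\|\mathcal S_\tau(Z_2)\|_\F^2.
\end{multline*}
\end{lemma}

\begin{proof}
The oracle inequality of \citet[Theorem 1]{KLT}, also given in \citet[Theorem 2]{TH}, states that if $\|Z\|_2\le\tau$, then
\[
\|\mathcal S_\tau(\Theta+Z)-\Theta\|_\F^2\le\min_A\big\{\|A-\Theta\|_\F^2+(1+\sqrt2)^2\tau^2\rank(A)\big\}.
\]
Apply it with $Z=Z_2-\mathcal S_\tau(Z_2)$. Then use that $\mathcal S_\tau$, the proximal map of $\tau\|\cdot\|_*$, is $1$-Lipschitz in Frobenius norm.
\end{proof}

The last lemma is a form of Assouad's lemma.

\begin{lemma}\label{L:assouad}
Let $\Sigma_\theta=I+\sum_i\theta_i\Delta_i$ with $\theta_i\in\{-1,1\}$, where the $\Delta_i$ are nonzero, symmetric and pairwise orthogonal. Suppose that $\Sigma_\theta\succeq\varepsilon_0^2I$ for all $\theta$ and that $n\|\Delta_i\|_\F^2\le\varepsilon_0^4/4$ for all $i$. Every estimator based on $n$ observations from $N(0,\Sigma_\theta)$ satisfies
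\[
\max_\theta\E_\theta\|\hat\Sigma-\Sigma_\theta\|_\F^2\ge\tfrac12\sum_i\|\Delta_i\|_\F^2.
\]
\end{lemma}

\begin{proof}
Let $\hat\theta_i=\langle\hat\Sigma-I,\Delta_i\rangle/\|\Delta_i\|_\F^2$. By Bessel's inequality the loss is at least $\sum_i\|\Delta_i\|_\F^2(\hat\theta_i-\theta_i)^2$. If $\theta,\theta'$ differ only in coordinate $i$, the two Kullback--Leibler divergences between the sample laws add up to $2n\tr(\Sigma_\theta^{-1}\Delta_i\Sigma_{\theta'}^{-1}\Delta_i)\le1/2$. By Pinsker's inequality the total variation distance is at most $1/2$. Since $\{(x-1)^2+(x+1)^2\}/2\ge1$, the average of $\E_\theta(\hat\theta_i-\theta_i)^2$ over $\theta$ is at least $1/2$.
\end{proof}

\section{Proof of Theorems}

\subsection{Proof of Theorem \ref{T:up}}

Apply Lemma \ref{L:svt} in each block, with the decomposition of Lemma \ref{L:noise}. The blocks partition the entries, so the terms involving $Z^{(1)}$ contribute $O(1/n)$ to $R(\hat\Sigma_\lambda)$ under (b) and nothing under (a). We bound the other two terms for tall blocks. Wide blocks are handled by exchanging rows and columns.

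\emph{Step 1: noise above the threshold.} Consider the tall block $b$ of scale $K$, and let $Z$ be the corresponding block of $\xi(Z^{(2)})$. Lemma \ref{L:noise} applies with $D_1=2K\wedge p$ and $D_2=(4pK/q)\wedge q$, for which $\sqrt{m_b}\le t\le6\sqrt{m_b}$. Take $\lambda_0^2=36eC_\kappa$. Since $(\varsigma-\tau)_+^2\le\tau^2(\varsigma/\tau)^{2t}$,
\[
\E\|\mathcal S_{\tau_b}(Z)\|_\F^2\le\tau_b^2\Big(\frac{C_\kappa t^2}{n\tau_b^2}\Big)^t\le\frac{\lambda^2m_b}{n}e^{-\sqrt{m_b}}.
\]
The $m_b$ of the tall blocks are distinct integers, so these terms sum to $O(1/n)$. After division by $pq$ this is absorbed by $\Psi_r\ge\psi_r(1)\ge1/(nq)$.

\emph{Step 2: approximation.} The corresponding block of $\xi(\Sigma^*)$ is $\Theta=\sum_j\pi_ja_jb_j^\T$, where $a_j$ and $b_j$ are subvectors of $\vecc(\Sigma_{1j})$ and $\vecc(\Sigma_{2j})$. By \eqref{eq:tail}, $\|a_j\|^2\precsim pK^{-2\alpha_1-1}$ and $\|b_j\|^2\precsim q$. Let
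\[
\Omega_K=\frac1{pq}\min_A\big\{\|A-\Theta\|_\F^2+6\tau_b^2\rank(A)\big\}.
\]
The choices $A=0$ and $A=\Theta$ give
\begin{equation}\label{eq:ends}
\Omega_K\precsim v_K(1),\qquad\Omega_K\precsim u_K(r\wedge q^2).
\end{equation}

For real $s\ge1$, let $h=\lfloor s/q\rfloor$ and write $\Theta=\Theta'+\Theta''$, where $\Theta'$ retains the columns of lag less than $h$. There are at most $2hq\le2s$ such columns. By \eqref{eq:tail} and $\sum_j\pi_j=1$,
\[
\|\Theta''\|_*^2\precsim pq\,K^{-2\alpha_1-1}(1\vee s/q)^{-2\alpha_2-1}.
\]
Truncating $\Theta''$ to rank $\lceil s\rceil$ leaves a squared error of at most $\varsigma_{\lceil s\rceil+1}(\Theta'')\|\Theta''\|_*\le\|\Theta''\|_*^2/s$. Adding $\Theta'$ to this truncation gives a matrix of rank at most $4s$. Hence
\begin{equation}\label{eq:mid}
\Omega_K\precsim u_K(s)+v_K(s).
\end{equation}
If $u_K$ and $v_K$ cross in $[1,r\wedge q^2]$, use \eqref{eq:mid} at the crossing point. Otherwise use \eqref{eq:ends}. In all cases $\Omega_K\precsim\psi_r(K)$, and summing over the blocks completes the proof. \qed

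\subsection{Proof of Theorem \ref{T:low}}\label{S:low}

Let $R^*$ be the Gaussian minimax risk. By symmetry, the first assertion follows from $R^*\succsim\Psi_r^{\rm row}$.

Let $\cD_p'$ consist of the $K\in\cD_p$ with $K=1$ or $K\le p/2$. For each of them there are $K\{p-3(K-1)/2\}\ge pK/4$ positions of scale $K$. At most one scale is omitted, and $\psi_r(K)\le2\psi_r(K/2)$ for $K\ge2$. So restricting sums and maxima to $\cD_p'$ loses only a constant factor.

\emph{Step 1: column patterns.} For a power of two $s$, we choose a set $F_s$ of positions in $[q]^2$ and an amplitude $\beta_s\le\min_{f\in F_s}w_f$.
\begin{itemize}
\item If $s\le q$, let $F_s$ consist of $s\lfloor q/s\rfloor\ge q/2$ diagonal positions, and let $\beta_s=c_0$.
\item If $q<s\le q^2/8$, list the off-diagonal positions by increasing lag, and let $F_s$ consist of those numbered $s+1,\dots,2s$. They exist because $2s\le q(q-1)/2$. For $j\le q-1$, at least $jq/2$ listed positions have lag at most $j$. Hence the lags in $F_s$ are at most $5s/q$, and we take $\beta_s=c_0(6s/q)^{-\alpha_2-1}$.
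\end{itemize}
The sets $F_s$ of the second kind are pairwise disjoint. In both cases $s$ divides $|F_s|$, so stacking Hadamard matrices gives an $|F_s|\times s$ sign matrix $H$ with orthogonal columns. Put
\[
V_{s,j}=\beta_s\sum_{f\in F_s}H_{fj}E_f,\qquad j\in[s].
\]
For fixed $s$ these matrices are pairwise orthogonal and have equal norms, with
\begin{equation}\label{eq:V}
\|V_{s,j}\|_\F^2\ge\beta_s^2|F_s|\succsim q\,(1\vee s/q)^{-2\alpha_2-1}.
\end{equation}

\emph{Step 2: the components.} Let $\mathcal K\subset\cD_p'$, and assign to each $K\in\mathcal K$ a power of two $s_K\le r/2$. Assume one of the following:
\begin{itemize}
\item[(I)] $\mathcal K$ has one element, and $s_K\le q$;
\item[(II)] $q<s_K\le q^2/8$ for every $K\in\mathcal K$.
\end{itemize}
We claim that
\begin{equation}\label{eq:claim}
R^*\succsim\sum_{K\in\mathcal K}u_K(s_K)\wedge v_K(s_K).
\end{equation}

Let $h_{s,j}$ be the Haar function on $[0,1)$ that equals $1$ on the first half of $[(j-1)/s,j/s)$, equals $-1$ on the second half, and vanishes elsewhere. These functions are pairwise orthogonal, integrate to zero, and satisfy $\int h_{s,j}^2=1/s$. Let $\mathcal N$ be the set of values taken by the $s_K$. For $\omega\in[0,1)$ and signs $\theta_{e,j}$, define
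\begin{align*}
\Sigma_2(\omega)&=I_q+\sum_{s\in\mathcal N}\sum_{j=1}^sh_{s,j}(\omega)V_{s,j},\\
\Sigma_1^\theta(\omega)&=I_p+\sum_{K\in\mathcal K}\delta_K\sum_{e\text{ of scale }K}\ \sum_{j=1}^{s_K}\theta_{e,j}\,h_{s_K,j}(\omega)E_e,
\end{align*}
where $0<\delta_K\le c_0(2K)^{-\alpha_1-1}$. For each $\omega$ and $s$, exactly one $h_{s,j}(\omega)$ is nonzero, and the $F_s$, $s\in\mathcal N$, are disjoint. By \eqref{eq:cube}, both factors belong to their classes. They are constant on each of $2\max\mathcal N\le r$ equal intervals. Therefore
\[
\Sigma_\theta=\int_0^1\Sigma_2(\omega)\otimes\Sigma_1^\theta(\omega)\,d\omega\in\cC_r,
\]
and in particular $\Sigma_\theta\succeq\varepsilon_0^2I$. Orthogonality of the Haar functions removes all cross terms:
\[
\Sigma_\theta=I+\sum_{K\in\mathcal K}\sum_{e\text{ of scale }K}\sum_{j=1}^{s_K}\theta_{e,j}\Delta_{e,j},\qquad
\Delta_{e,j}=\frac{\delta_K}{s_K}V_{s_K,j}\otimes E_e.
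\]
The $\Delta_{e,j}$ are pairwise orthogonal. Choose each $\delta_K$ as large as possible subject to its upper bound and to $n\|\Delta_{e,j}\|_\F^2\le\varepsilon_0^4/4$. Lemma \ref{L:assouad} and \eqref{eq:V} give
\[
R^*\succsim\frac1{pq}\sum_{K\in\mathcal K}pKs_K\min\Big\{\frac1n,\ \frac{qK^{-2\alpha_1-2}}{s_K^2}\Big(1\vee\frac{s_K}q\Big)^{-2\alpha_2-1}\Big\},
\]
which is \eqref{eq:claim}.

The same computation for the one-component family $I_q\otimes(I_p+\delta_K\sum_{e\text{ of scale }K}\theta_eE_e)$ gives
\begin{equation}\label{eq:one}
R^*\succsim u_K(1)\wedge v_K(1)\qquad\text{for every }K\in\cD_p'.
\end{equation}

\emph{Step 3: choice of the $s_K$.} Dividing $s$ by a factor $c\ge1$ divides $u_K(s)\wedge v_K(s)$ by at most $c$. Let $\bar s_K$ attain the maximum that defines $\psi_r(K)$.

First take $\mathcal K=\{K\in\cD_p':\bar s_K\ge16q\}$, and let $s_K$ be the power of two in $(\bar s_K/16,\bar s_K/8]$. Condition (II) holds, so $R^*\succsim\sum_{K\in\mathcal K}\psi_r(K)$.

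For the remaining scales, $\psi_r(K)\le16\,\psi_{r\wedge q}(K)$. By \eqref{eq:geo}, their total is at most a constant times $u_K(s)\wedge v_K(s)$ for a single $K\in\cD_p'$ and a single $s\in[1,r\wedge q]$. If $s<2$, apply \eqref{eq:one}. Otherwise apply \eqref{eq:claim} under (I), with $s_K$ the power of two in $(s/4,s/2]$. This proves $R^*\succsim\Psi_r^{\rm row}$.

\emph{Step 4: Scenario (b).} It remains to prove the bound $1/n$. Let $X=\sqrt U\,G$, with $G$ standard Gaussian and $U\in\{\varepsilon_0,1\}$ independent of $G$. Consider the two laws with $\Pr(U=1)=1/2\pm1/(8\sqrt n)$. Both covariances have the form $(\E U)I$ and lie in $\cC_1$. Their squared Frobenius distance is $pq(1-\varepsilon_0)^2/(16n)$. Even if the $U_i$ are observed, the Kullback--Leibler divergence between the sample laws is at most $1/4$. Le Cam's two-point method gives the result. \qed

\subsection{Proof of Theorem \ref{T:lin}}

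An entry of $\Sigma^*\in\cC_\infty$ with lags $j-1$ and $k-1$ is $O(j^{-\alpha_1-1}k^{-\alpha_2-1})$. There are at most $4pq$ such entries, and each entry of $S$ has variance $O(1/n)$. Keeping the entries on the hyperbolic cross $j^{2\alpha_1+2}k^{2\alpha_2+2}\le n$ and setting the others to zero gives risk $O(\Lambda)$.

For the lower bound, draw independent uniform signs $\theta_e,\theta_f'$ and let
\[
\Sigma^*=\Big(I_q+\sum_f\theta_f'w_fE_f\Big)\otimes\Big(I_p+\sum_e\theta_ew_eE_e\Big)\in\cC_1.
\]
Let $U_{ef}$ be $E_f\otimes E_e$ scaled to unit Frobenius norm. These matrices are symmetric and orthonormal. The variables $1,\theta_e,\theta_f',\theta_e\theta_f'$ are orthonormal too, so the average squared bias of $\mathcal L(S)+M$ is at least $\sum_{e,f}w_e^2w_f^2\|\mathcal L(U_{ef})-U_{ef}\|_\F^2$.

For symmetric $T$, the variance of $\langle S,T\rangle$ given $\Sigma^*$ is $2\tr(\Sigma^*T\Sigma^*T)/(n-1)\ge\varepsilon_0^4\|T\|_\F^2/n$. The total variance of $\mathcal L(S)$ is therefore at least $\varepsilon_0^4n^{-1}\sum_{e,f}\|\mathcal L(U_{ef})\|_\F^2$. Since $\|Y-U_{ef}\|_\F^2+\|Y\|_\F^2\ge1/2$ for every $Y$, the average risk is at least a constant times
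\[
\frac1{pq}\sum_{j=1}^p\sum_{k=1}^q(p-j+1)(q-k+1)\min\{n^{-1},j^{-2\alpha_1-2}k^{-2\alpha_2-2}\}\ge\frac\Lambda4 .
\]
The last step is Chebyshev's sum inequality in each index.

To evaluate $\Lambda$, suppose $\alpha=\alpha_1\le\alpha_2$. For $k\le n^{1/(2\alpha_2+2)}$, the sum over $j$ is of order $n^{-(2\alpha+1)/(2\alpha+2)}k^{-(\alpha_2+1)/(\alpha_1+1)}$. Larger $k$ contribute $O\{n^{-(2\alpha_2+1)/(2\alpha_2+2)}\}$ in total. Summing over $k$ gives the claim. \qed

\subsection{Proof of Theorem \ref{T:rect}}

Write $\Upsilon=\{r/(np)\}^{(2\alpha+1)/(2\alpha+2)}$. The assumptions give $\Upsilon\le r/n\le1/r$, and Proposition \ref{P:rate}(2) gives $\Upsilon\asymp r^{1/(2\alpha+2)}\Psi_r$. By Theorem \ref{T:low} we may assume that $r$ exceeds a large constant. We may also assume $k_1,k_2\le p-1$.

\emph{Case $s\le r/8$.} Let $t$ be the power of two in $(r/4,r/2]$. Take both factors equal to $I+\sum_jh_{t,j}(\omega)V_{t,j}$, as in Section \ref{S:low}. Averaging over $\omega$ gives $\Sigma^*=I+t^{-1}\sum_jV_{t,j}\otimes V_{t,j}\in\cC_r$. The matrix $\xi(\Sigma^*-I)$ has $t$ singular values of order $p/t$, while $\xi(\tilde\Sigma-I)$ has rank at most $s+1$. By the Eckart--Young theorem, the risk is at least a constant times $(t-s-1)/t^2\succsim1/r\ge\Upsilon$.

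\emph{Case $s>r/8$.} Put $k=1+k_1\vee k_2$, and first take $\Sigma^*=I$. Let $Y$ be the retained submatrix of $\xi(S)$ and $Z=Y-\E Y$. Its smaller dimension $N$ is at least $p\ge r$, and its larger dimension is at least $pk$. Each entry has variance at least $1/n$, so $\E\|Z\|_\F^2\ge Npk/n$. Lemma \ref{L:noise} gives $\E\|Z\|_2^2\precsim pk/n$. As $\E Y$ has rank one, $\varsigma_j(Y)\ge\varsigma_{j+1}(Z)$. With $s'=\lceil r/8\rceil\le s\wedge N$, the Eckart--Young theorem yields
\[
\|\tilde\Sigma-I\|_\F^2\ge\sum_{j=2}^{s'}\varsigma_j(Y)^2\ge\sum_{j=3}^{s'}\varsigma_j(Z)^2\ge\frac{s'}N\|Z\|_\F^2-2\|Z\|_2^2.
\]
For large $r$, the risk at $I$ is thus at least a constant times $rk/(np)$. If $k>p/4$, this is of order $r/n\ge\Upsilon$.

If $k\le p/4$, consider also $\Sigma^*=I\otimes(I+\sum_ew_eE_e)$. The estimator vanishes at row lags $k,\dots,2k-1$, so its risk there is at least a constant times $k^{-2\alpha-1}$. Finally, $\max\{rk/(np),k^{-2\alpha-1}\}\ge\Upsilon$. \qed

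\subsection{Proof of Theorem \ref{T:subj}}

Model \eqref{eq:subject} contains the centered Gaussian laws with covariance in $\cC_1$ and the scale mixtures in Step 4 of Section \ref{S:low}. This gives the lower bound.

For the upper bound, condition on the factors $(\Sigma_1,\Sigma_2)$ of one subject. All bounds below are uniform in them. Put
\[
U=B_{k_1}(XX^\T/q),\quad V=B_{k_2}(X^\T X/p),\quad\hat t=\frac{\|X\|_\F^2}{pq},\quad t=\frac{\tr\Sigma_1\tr\Sigma_2}{pq}\ge\varepsilon_0^2,
\]
and let $T=(V\otimes U)/(\hat t\vee\varepsilon_0^2)$. The matrix $XX^\T/q$ has mean $(\tr\Sigma_2/q)\Sigma_1$ and entries of variance $O(1/q)$. Hence $\E\|U\|_\F^2\precsim p(1+k_1/q)$, and likewise $\E\|V\|_\F^2\precsim q(1+k_2/p)$. Both squared norms are Gaussian polynomials of degree four. Moment equivalence for such polynomials, the Cauchy--Schwarz inequality and $k_1k_2\le pq$ give
\[
\E\|T\|_\F^2\precsim\E\|V\otimes U\|_\F^2\precsim pq\,M,\qquad M=1+k_1/q+k_2/p.
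\]
This bound also holds unconditionally, so the variance part of $R(\check\Sigma)$ is $O(M/n)$.

For the bias, Wick's formula gives
\[
\E(V\otimes U)=t\,B_{k_2}(\Sigma_2)\otimes B_{k_1}(\Sigma_1)+\frac2{pq}B_{k_2}(\Sigma_2^2)\otimes B_{k_1}(\Sigma_1^2).
\]
The last term has squared Frobenius norm $O\{1/(pq)\}$. The variable $\zeta=(\hat t\vee\varepsilon_0^2)^{-1}-t^{-1}$ satisfies $\E\zeta^2\precsim\operatorname{Var}(\hat t)\precsim1/(pq)$, so $\|\E(\zeta\,V\otimes U)\|_\F^2\precsim M$. Together with \eqref{eq:tail}, this yields
\[
\frac{\|\E T-\Sigma_2\otimes\Sigma_1\|_\F^2}{pq}\precsim\frac M{pq}+k_1^{-2\alpha_1-1}\mathbf 1(k_1<p)+k_2^{-2\alpha_2-1}\mathbf 1(k_2<q).
\]
By Jensen's inequality the same bound holds for the unconditional bias. Since $pq\ge n$, the choice of $k_1,k_2$ and Proposition \ref{P:rate}(1) give $R(\check\Sigma)\precsim\Psi_1+1/n$. \qed

\begin{thebibliography}{99}\small
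\bibitem[Bickel and Levina(2008)]{BL} Bickel, P. J. and Levina, E. (2008). Regularized estimation of large covariance matrices. \emph{Ann. Statist.} 36, 199--227.
\bibitem[Cai and Yuan(2012)]{CY} Cai, T. T. and Yuan, M. (2012). Adaptive covariance matrix estimation through block thresholding. \emph{Ann. Statist.} 40, 2014--2042.
\bibitem[Cai et al.(2010)]{CZZ} Cai, T. T., Zhang, C.-H. and Zhou, H. H. (2010). Optimal rates of convergence for covariance matrix estimation. \emph{Ann. Statist.} 38, 2118--2144.
\bibitem[Donoho et al.(1990)]{DLM} Donoho, D. L., Liu, R. C. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. \emph{Ann. Statist.} 18, 1416--1437.
\bibitem[Haagerup and Thorbj{\o}rnsen(1999)]{HT} Haagerup, U. and Thorbj{\o}rnsen, S. (1999). Random matrices and K-theory for exact $C^*$-algebras. \emph{Doc. Math.} 4, 341--450.
\bibitem[Koltchinskii et al.(2011)]{KLT} Koltchinskii, V., Lounici, K. and Tsybakov, A. B. (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. \emph{Ann. Statist.} 39, 2302--2329.
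\bibitem[Leng and Pan(2018)]{LP} Leng, C. and Pan, G. (2018). Covariance estimation via sparse Kronecker structures. \emph{Bernoulli} 24, 3833--3863.
\bibitem[Masak et al.(2020)]{MSP} Masak, T., Sarkar, S. and Panaretos, V. M. (2020). Separable expansions for covariance estimation. arXiv:2007.12175.
\bibitem[Pisier(2014)]{Pis} Pisier, G. (2014). Random matrices and subexponential operator spaces. \emph{Israel J. Math.} 203, 223--273.
\bibitem[Puchkin and Rakhuba(2024)]{PR} Puchkin, N. and Rakhuba, M. (2024). Dimension-free structured covariance estimation. \emph{Conference on Learning Theory}. arXiv:2402.10032.
\bibitem[Song and Hero(2023)]{SH} Song, D. and Hero, A. O. (2023). On separability of covariance in multiway data analysis. arXiv:2302.02415.
\bibitem[Sun et al.(2026)]{SCQ} Sun, H.-X., Chen, S. X. and Qiu, Y. (2026). Localization estimator for high dimensional tensor covariance matrices. arXiv:2601.06989.
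\bibitem[Tsiligkaridis and Hero(2013)]{TH} Tsiligkaridis, T. and Hero, A. O. (2013). Covariance estimation in high dimensions via Kronecker product expansions. \emph{IEEE Trans. Signal Process.} 61, 5347--5360.
\bibitem[Van Loan and Pitsianis(1993)]{VP} Van Loan, C. F. and Pitsianis, N. (1993). Approximation with Kronecker products. In \emph{Linear Algebra for Large Scale and Real-Time Applications}, 293--314. Kluwer.
\bibitem[Vershynin(2018)]{Ver} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\bibitem[Zajkowski(2020)]{Zaj} Zajkowski, K. (2020). Bounds on tail probabilities for quadratic forms in dependent sub-gaussian random variables. \emph{Statist. Probab. Lett.} 167. arXiv:1809.08569.
\bibitem[Zhang et al.(2023)]{ZSK} Zhang, Y., Shen, W. and Kong, D. (2023). Covariance estimation for matrix-valued data. \emph{J. Amer. Statist. Assoc.} 118. arXiv:2004.05281.
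\end{thebibliography}

\end{document}
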